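# Stochastic Gradient Descent in Non-Convex Problems: Exact Local Moment Conditions for Relaxed Step-Sizes via a Staircase Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin et al. (2025) proved that stochastic gradient descent (SGD) converges on coercive non-convex losses when $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^p<\infty$ for some $p>2$. Their noise has $2p-2$ moments near the critical levels, $p$ moments on a sublevel set, and finite variance elsewhere. Their gradient stays away from zero at infinity. We determine how far these hypotheses can be weakened. Suppose that the noise has $\alpha\in(1,2]$ moments everywhere and $q\ge\alpha$ moments near the critical points, and that $\|\nabla f\|\gtrsim f^{-\beta}$ at infinity. In every dimension $d\ge2$, almost sure convergence is guaranteed if and only if

$$q\ge p\qquad\text{and}\qquad \alpha\ge\frac{2p(1+2\beta)}{p+1+4\beta}.$$

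The second condition is forced by an explicit smooth, coercive loss with a single critical point, on which SGD with additive i.i.d. noise escapes to infinity almost surely.

## 1 Introduction

The classical theory of SGD uses square-summable step-sizes (Robbins and Monro, 1951). In that regime, a lower bound on the loss, a Lipschitz gradient and a second-moment condition give almost sure convergence (Bertsekas and Tsitsiklis, 2000). Slower schedules, such as $\epsilon_t=1/\sqrt t$, need more from both the noise and the loss.

Jin et al. (2025) showed that the extra moments are needed only on part of the space. This raises a quantitative question: how many moments does SGD need in each region? We find that the requirement near the critical points depends only on the step-sizes. The requirement at infinity also depends on how flat the loss is there.

**Related Works.** The ODE method handles $p$-summable step-sizes when the noise has $2p-2$ moments (Benaïm, 1999; Mertikopoulos et al., 2020). Jin et al. (2025) localized this condition, removed the Lipschitz assumption on the loss, and proved $L_2$ convergence. Nguyen et al. (2026) showed that $p$ global moments suffice under a quadratic Lyapunov drift condition or for non-expansive operators, and that fewer do not. They mention the non-convex setting as a possible extension.

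Infinite-variance noise is a common model for SGD (Şimşekli et al., 2019). Fatkhullin et al. (2026) and Liu (2026) give in-expectation stationarity bounds for smooth non-convex losses under such noise. The ratio $(\sum\epsilon_t^\alpha)^{2/\alpha}/\sum\epsilon_t$, which underlies our threshold when $\beta=0$, appears in the bounds of Fatkhullin et al. They also prove a finite-horizon lower bound in which one rare jump carries SGD over a barrier onto a slope. Our example makes such crossings recur forever, with probability one, on a fixed coercive loss. It draws on two further known ideas. Heavy-tailed exit from a well depends on its width rather than its depth (Imkeller and Pavlyukevich, 2006), and asymmetric wells turn symmetric jumps into directed motion (del-Castillo-Negrete et al., 2008).

**Our Contributions.**

**1.** We prove almost sure and $L_\alpha$ convergence under the two inequalities in the abstract. This contains the three theorems of Jin et al. (2025). It needs no moment of order $2p-2$ and no monotonicity of the step-sizes, and it uses the $p$-th moment only in an arbitrarily small neighborhood of the critical set.

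**2.** For each $\beta\ge0$ we construct one loss on which SGD diverges almost surely, from every initial point, for all polynomially decaying schedules beyond the threshold. For $\beta=0$ this loss meets every assumption that Jin et al. place on the loss.

**3.** We deduce that both inequalities are necessary. On the losses of Jin et al., finite variance can be reduced to exactly $2p/(p+1)$ moments. If finite variance is kept, their gradient lower bound can be reduced to exactly the power $f^{-1/(2p-4)}$.

## 2 Preliminaries

**Problem Formulation.** To minimize $f:\mathbb R^d\to\mathbb R$, SGD starts from a deterministic $\theta_1$ and iterates

$$\theta_{t+1}=\theta_t-\epsilon_tg_t .$$

Let $\mathscr F_t=\sigma(g_1,\dots,g_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_{t-1}]$. With $f^*=\inf f$, we write

$$u=f-f^*+1,\qquad \gamma=\|\nabla f\|,\qquad N_r=\{\theta:\operatorname{dist}(\theta,\operatorname{Crit}f)<r\},$$

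where $\operatorname{Crit}f=\{\nabla f=0\}$. A subscript $t$ on a function means evaluation at $\theta_t$. The positive constants $c,C$ may change from line to line and never depend on time.

### 2.1 Step-size Conditions

**Setting 1.** The step-sizes are positive and deterministic, and for some $p>1$,

$$\sum_{t\ge1}\epsilon_t=\infty,\qquad \sum_{t\ge1}\epsilon_t^p<\infty .$$

The schedule $\epsilon_t=\epsilon_1t^{-a}$ satisfies Setting 1 exactly when $1/p<a\le1$.

## 3 Assumptions and Results

### 3.1 Assumptions

**Assumption 3.1 (Loss function).** Fix $\beta\ge0$.

- (a) **Lower bound:** $f^*>-\infty$.
- (b) **Smoothness:** $\nabla f$ is $L$-Lipschitz.
- (c) **Coercivity:** $f(\theta)\to\infty$ as $\|\theta\|\to\infty$.
- (d) **Flatness of order at most $\beta$:** for some $\eta,D>0$, we have $\gamma\ge\eta u^{-\beta}$ wherever $f-f^*\ge D$.
- (e) **Sard property:** $f(\operatorname{Crit}f)$ has empty interior.

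For $\beta=0$, item (d) is the condition of Jin et al. (2025). Item (e) is what they obtain from $d$-fold differentiability, and it holds for every $C^d$ function (Sard, 1942).

The set $\operatorname{Crit}f$ is nonempty and compact. By Lemma A.1 and compactness, for each $r>0$,

$$\gamma^2\le2Lu\ \text{ on }\mathbb R^d,\qquad \gamma\ge c_r\,u^{-\beta}\ \text{ outside }N_r. \tag{1}$$

**Assumption 3.2 (Stochastic gradient).** Fix $\alpha\in(1,2]$ and $q>1$.

- (a) **Unbiasedness:** $\mathbb E_tg_t=\nabla f(\theta_t)$.
- (b) **Weak growth of order $\alpha$:** $\mathbb E_t\|g_t\|^\alpha\le G(1+\gamma_t^\alpha)$ for some $G>0$.
- (c) **Local $q$-th moment:** for some $\delta,M_0>0$, we have $\mathbb E_t\|g_t\|^q\le M_0$ whenever $\theta_t\in N_\delta$.

Throughout we take $p\ge\alpha$ and $q\ge\alpha$. Nothing is lost, since (b) implies (c) with $q=\alpha$, and the results for $p=\alpha$ cover every smaller $p$.

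| Hypothesis | Jin et al. (2025) | This paper |
|---|---|---|
| Monotone step-sizes | required | not required |
| Moment of order $2p-2$ | near critical levels | not required |
| Moment of order $p$ | on a sublevel set | near critical points; optimal |
| Moment elsewhere, if $\beta=0$ | $2$ | $2p/(p+1)$; optimal |
| Flatness, if $\alpha=2<p$ | $\beta=0$ | $\beta\le1/(2p-4)$; optimal |

*Table 1: Comparison of assumptions.*

### 3.2 Main Theorems

Define

$$\alpha^*(p,\beta)=\frac{2p(1+2\beta)}{p+1+4\beta},\qquad a^*(\alpha,\beta)=\frac{2(1+2\beta)/\alpha-1}{1+4\beta}.$$

These describe the same boundary: $\alpha\ge\alpha^*(p,\beta)$ if and only if $1/p\ge a^*(\alpha,\beta)$. Note also that $a^*<1/\alpha$.

Heuristically, the noise can raise the loss to height $(\sum_{s\le t}\epsilon_s^\alpha)^{2/\alpha}$ by time $t$. In the same time, the gradient is only guaranteed to bring it down from height $(\sum_{s\le t}\epsilon_s)^{1/(1+2\beta)}$. For $\epsilon_t=t^{-a}$, these balance at $a=a^*$.

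Theorem 3.1 proves convergence on one side of the boundary, and Theorem 3.2 proves divergence on the other. Theorem 3.3 combines them.

### 3.3 Convergence of the Loss Value and the Gradient Norm

**Theorem 3.1.** *Let Setting 1 and Assumptions 3.1 and 3.2 hold with $q\ge p$ and $\alpha\ge\alpha^*(p,\beta)$. Then, almost surely, $f(\theta_t)$ converges to a critical value and $\nabla f(\theta_t)\to0$. Moreover,*

$$\mathbb E\sup_t\,(f(\theta_t)-f^*)^{\alpha/2}<\infty,\qquad \mathbb E\|\nabla f(\theta_t)\|^\alpha\to0 .$$

Potentials with growth of order $\alpha$ are a standard tool for heavy tails; see Fatkhullin et al. (2026) and Nguyen et al. (2026). Here the potential must also be locally constant near the critical set, yet decrease strictly along the gradient flow wherever the $p$-th moment is unavailable. A level set of $f$ can meet both regions, so we average over perturbations of $f$.

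**Proof.** By Jensen's inequality we may take $q=p$. The following lemma is proved in Appendix B.1.

**Lemma 3.1.** *Under Assumption 3.1, for every $r>0$ there is a $C^1$ function $V\ge1$ with the following properties. Write $W=\langle\nabla V,\nabla f\rangle$ and $R(\theta,v)=V(\theta+v)-V(\theta)-\langle\nabla V(\theta),v\rangle$.*

1. *Everywhere, $W\ge0$, $\ cu^{\alpha/2}\le V\le Cu^{\alpha/2}$, $\ \|\nabla V\|\le CV^{1-1/\alpha}$ and $|R(\theta,v)|\le C\|v\|^\alpha$.*
2. *Outside $N_r$, $W\ge cu^{\alpha/2-1}\gamma^2$. For some $r'\in(0,r)$, $\nabla V=0$ on $N_{r'}$.*
3. *For $\theta\in N_r$ and all $v$,*

$$|R(\theta,v)|\le\begin{cases}C\|v\|^p,&p\le2,\\ C\big(W(\theta)^{\frac{p-2}{p-1}}\|v\|^2+\|v\|^p\big),&p>2.\end{cases}$$

**Phase I: (A one-step inequality)**

Fix $r\in(0,\delta]$ and take $V$ from the lemma. Then

$$V_{t+1}=V_t-\epsilon_tW_t+M_t+R_t, \tag{2}$$

where $M_t=-\epsilon_t\langle\nabla V(\theta_t),g_t-\nabla f(\theta_t)\rangle$ and $R_t=R(\theta_t,-\epsilon_tg_t)$. We claim that

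$$\mathbb E_t|R_t|\le\tfrac12\epsilon_tW_t+C\epsilon_t^pV_t. \tag{3}$$

Suppose first that $\theta_t\in N_r$. For $p\le2$, (3) is immediate from property 3 and Assumption 3.2(c). For $p>2$, it follows in the same way after applying Young's inequality to

$$\epsilon_t^2W_t^{\frac{p-2}{p-1}}=(\epsilon_tW_t)^{\frac{p-2}{p-1}}(\epsilon_t^p)^{\frac1{p-1}}.$$

Now suppose that $\theta_t\notin N_r$. Put $\lambda=(p-\alpha)/(p-1)\in[0,1)$, so that $\lambda+(1-\lambda)p=\alpha$. The hypothesis $\alpha\ge\alpha^*$ is equivalent to

$$\alpha/2-\lambda\ge2\beta\lambda .$$

The two bounds in (1) therefore show that $u_t^{\alpha/2-\lambda}\gamma_t^{2\lambda}$ is at least $c\gamma_t^\alpha$ and at least $c$. Properties 1 and 2 give

$$\epsilon_t^\alpha(1+\gamma_t^\alpha)\le C\epsilon_t^\alpha u_t^{\alpha/2-\lambda}\gamma_t^{2\lambda}\le C(\epsilon_tW_t)^\lambda(\epsilon_t^pV_t)^{1-\lambda}. \tag{4}$$

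Since $\mathbb E_t|R_t|\le C\epsilon_t^\alpha(1+\gamma_t^\alpha)$, Young's inequality proves (3).

We also have $W_t\le CV_t$ and $\mathbb E_t|M_t|\le C\epsilon_tV_t$. By induction, all terms in (2) are integrable, and

$$\mathbb E_tV_{t+1}\le(1+C\epsilon_t^p)V_t-\tfrac12\epsilon_tW_t. \tag{5}$$

Taking expectations and summing yields

$$\sup_t\mathbb EV_t<\infty,\qquad\sum_t\epsilon_t\mathbb EW_t<\infty,\qquad\sum_t\mathbb E|R_t|<\infty. \tag{6}$$

By (4) and (6), for every $r\in(0,\delta]$,

$$\sum_t\epsilon_t^\alpha\,\mathbb E\big[(1+\gamma_t^\alpha)\mathbb I_{\theta_t\notin N_r}\big]<\infty. \tag{7}$$

**Phase II: (The maximal bound)**

Let $V_n^*=\max_{t\le n}V_t$, and set

$$Q=\sum_t\epsilon_t^\alpha\|g_t-\nabla f(\theta_t)\|^\alpha\,\mathbb I_{\theta_t\notin N_{r'}}.$$

Applying (7) with radius $r'$ shows that $\mathbb EQ<\infty$. Properties 1 and 2 give $\sum_{t<n}|M_t|^\alpha\le C(V_n^*)^{\alpha-1}Q$. By Davis' inequality, $\alpha\le2$ and Hölder's inequality,

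$$\mathbb E\max_{k<n}\Big|\sum_{t\le k}M_t\Big|\le C\,\mathbb E\Big[\Big(\sum_{t<n}|M_t|^\alpha\Big)^{1/\alpha}\Big]\le C(\mathbb EV_n^*)^{1-1/\alpha}(\mathbb EQ)^{1/\alpha}.$$

Now (2) and (6) give $\mathbb EV_n^*\le C+C(\mathbb EV_n^*)^{1-1/\alpha}$. Each $\mathbb EV_n^*$ is finite, so these expectations are bounded in $n$. Hence $\mathbb E\sup_tu_t^{\alpha/2}<\infty$, and the iterates are almost surely bounded.

**Phase III: (Convergence)**

Fix $r\in(0,\delta]$. Along a bounded trajectory, $W_t$ is bounded away from zero at the times when $\theta_t\notin N_r$, and $\mathbb E_t\|g_t\|$ is bounded. Thus (6) and Lemma A.2(b) give, almost surely,

$$\sum_t\epsilon_t\mathbb I_{\theta_t\notin N_r}<\infty,\qquad\sum_t\|\theta_{t+1}-\theta_t\|\,\mathbb I_{\theta_t\notin N_r}<\infty. \tag{8}$$

The series $\sum_t\|\theta_{t+1}-\theta_t\|^p\mathbb I_{\theta_t\in N_r}$ has finite expectation. Therefore $\theta_{t+1}-\theta_t\to0$.

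The first sum in (8) shows that $N_r$ is visited infinitely often. The second shows that the distance travelled since the most recent visit tends to zero. Hence $\limsup_t\operatorname{dist}(\theta_t,\operatorname{Crit}f)\le r$. Letting $r\to0$ along a sequence gives $\operatorname{dist}(\theta_t,\operatorname{Crit}f)\to0$, and so $\nabla f(\theta_t)\to0$.

The sequence $f(\theta_t)$ is bounded and its increments vanish, so its limit points form an interval. They are all critical values. By Assumption 3.1(e), the interval is a single point.

Finally, $\gamma_t^\alpha\le C\sup_su_s^{\alpha/2}$, so dominated convergence gives $\mathbb E\gamma_t^\alpha\to0$. ∎

### 3.4 Divergence Beyond the Threshold

#### 3.4.1 Almost Sure Divergence

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Define the staircase

$$T(x)=\sum_{k\ge2}w_k^2\,\psi\Big(\frac{|x|-2^k}{w_k}\Big),\qquad w_k=2^kk^{-5}.$$

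It is constant on each *tread* $I_j=[2^{j-1}+w_{j-1},\,2^j]$, $j\ge3$. Put

$$\ell(x)=\sqrt{1+x^2},\qquad \kappa=\frac{\beta}{1+\beta},\qquad H(z)=z(1+z^2)^{-\kappa/2}.$$

For $\theta=(x,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, the loss is

$$f_\beta(\theta)=\sqrt{\big(T(x)+\ell(x)\big)^2+\big(H(z)-T(x)+2\ell(x)\big)^2}+\tfrac12\|y\|^2 .$$

The following lemma is proved in Appendix B.2.

**Lemma 3.2.** *The function $f_\beta$ is $C^\infty$, is even in $x$, satisfies Assumption 3.1, and has exactly one critical point. Moreover:*

1. *$|\partial_zf_\beta|\le\min\{1,|z|^{-\kappa}\}$ and $|\partial_xf_\beta|\le3+2|T'(x)|$, where $T'(x)=o(|x|)$ as $|x|\to\infty$.*
2. *For all large $j$, if $x\in I_j$ and $|H(z)|\le w_{j-1}^2/20$, then $\partial_xf_\beta\le-1/10$.*

Each tread thus slopes away from the minimizer and holds the iterate at the foot of the next step. The slope reverses only after a long descent in the $z$ direction. We will show that the noise lifts the iterate onto the next tread first.

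Call a centered random vector $\zeta$, with first coordinate $\zeta^{(1)}$, **$\alpha$-heavy** if:

- **(H1)** $\mathbb E\|\zeta\|^\alpha<\infty$, or else $\alpha<2$ and $\sup_{s>0}s^\alpha\,\mathbb P(\|\zeta\|>s)<\infty$;
- **(H2)** for both signs and all large $s$, $\ \mathbb P(\pm\zeta^{(1)}>s)\ge c\,s^{-\alpha}(\log s)^{-2}$.

For $\alpha<2$, this includes isotropic $\alpha$-stable noise of any positive scale.

**Theorem 3.2.** *Let $d\ge2$, $\beta\ge0$ and $\alpha\in(1,2]$. Run SGD with $g_t=\nabla f_\beta(\theta_t)+\zeta_t$, where the $\zeta_t$ are i.i.d. and $\alpha$-heavy, and with*

$$\epsilon_t=\epsilon_1t^{-a},\qquad 0\le a<a^*(\alpha,\beta).$$

*If $a=0$, assume $\epsilon_1\le1/L$, where $L\ge1$ is a Lipschitz constant of $\nabla f_\beta$. Then from every initial point, almost surely,*

$$\liminf_{t\to\infty}\frac{\log f_\beta(\theta_t)}{\log t}\ge2\Big(\frac1\alpha-a\Big)>0,\qquad\limsup_{t\to\infty}\|\nabla f_\beta(\theta_t)\|\ge\frac1{10}. \tag{9}$$

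For $\beta=0$, Assumption 3.1(d) then gives $\liminf_t\|\nabla f_0(\theta_t)\|>0$, so no subsequence approaches stationarity. In particular, this happens for every small constant step-size under isotropic stable noise of any index in $(1,2)$.

**Proof.** Write $f=f_\beta$ and $b=1/\alpha-a>0$, so that $\sum_{t<n}\epsilon_t^\alpha\asymp n^{\alpha b}$. The condition $a<a^*$ is equivalent to $(1-a)/(1+2\beta)<2b$. Fix $\sigma$ and $\rho$ with

$$\max\Big\{b,\frac{1-a}{1+2\beta}\Big\}<\sigma<2\rho<2b .$$

Define the oscillation of the noise by

$$\omega(m,n)=\max_{m\le s\le t\le n}\Big\|\sum_{i=s}^{t-1}\epsilon_i\zeta_i\Big\|.$$

Lemma A.3 gives, for every $h>0$,

$$\mathbb P(\omega(m,n)>h)\le Ch^{-\alpha}\sum_{i=m}^{n-1}\epsilon_i^\alpha. \tag{10}$$

**Phase I: (The coordinate $z$ moves slowly)**

Let $B\ge1$. Sum the updates from the last time at which $|z|\le B$, or from time $1$ if there is none. Lemma 3.2(1) gives

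$$|z_t|\le|z_1|+B+\epsilon_1+B^{-\kappa}\sum_{i<t}\epsilon_i+\omega(1,t).$$

Take $B=t^{(1-a)/(1+\kappa)}$. Since $|H(z)|\le|z|^{1-\kappa}$ and $\frac{1-\kappa}{1+\kappa}=\frac1{1+2\beta}$,

$$|H(z_t)|\le Ct^{(1-a)/(1+2\beta)}+\omega(1,t).$$

By (10) and the Borel–Cantelli lemma along powers of two, $\omega(1,t)=o(t^\sigma)$ almost surely. Hence the increasing events

$$\mathcal H_n=\{|H(z_t)|\le t^\sigma\text{ for all }t\ge n\}$$

satisfy $\mathbb P(\mathcal H_n)\to1$.

**Phase II: (A likely event for the noise)**

Fix a large $n$, so that $\epsilon_t\le1/L\le1$ for $t\ge n$. No constant below depends on $n$. Define $k_0$ by $2^{k_0}\le n^\rho<2^{k_0+1}$, and set $t_{k_0}=n$. For $k\ge k_0$, let $t_{k+1}$ be the least integer with

$$\sum_{t_k\le t<t_{k+1}}\epsilon_t^\alpha\ge\Lambda_k:=2^{\alpha k}k^{-2}.$$

This sum is at most $\Lambda_k+1$. Call the deterministic interval $[t_k,t_{k+1})$ *stage $k$*. Summing over stages gives $t_{k+1}^{\alpha b}\le C(n^{\alpha b}+2^{\alpha k})$. Since $\rho<b$,

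$$t_{k+1}\le C\,2^{k/\rho}. \tag{11}$$

For $t$ in stage $k$, let $t^-$ be the largest integer and $t^+$ the smallest integer such that

$$\sum_{t^-\le i<t}\epsilon_i\ge10\cdot2^k,\qquad\sum_{t<i<t^+}\epsilon_i\ge10\cdot2^k .$$

Call $t$ *interior* if both exist and lie in $[t_k,t_{k+1}]$. The other times contribute at most $20\cdot2^k+2=o(\Lambda_k)$ to the sum of $\epsilon_t^\alpha$ over the stage, because $\alpha>1$.

A *kick* is an interior time $t$ with $-\epsilon_t\zeta_t^{(1)}>3w_k$. Call stage $k$ *good* if:

- (G1) $\omega(t_k,t_{k+1})\le2^k/8$;
- (G2) the stage contains a kick;
- (G3) every kick $t$ in the stage has $\omega(t^-,t)\le w_k$ and $\omega(t+1,t^+)\le w_k$.

By (10), condition (G1) fails with probability at most $Ck^{-2}$.

By (11), $\log(3w_k/\epsilon_t)\le Ck$ throughout the stage. So (H1) and (H2) give, for interior $t$,

$$c\,k^{-2}(\epsilon_t/w_k)^\alpha\le\mathbb P(t\text{ is a kick})\le C(\epsilon_t/w_k)^\alpha .$$

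We have $\Lambda_kw_k^{-\alpha}=k^{5\alpha-2}$. By independence, (G2) fails with probability at most $\exp(-ck^{5\alpha-4})\le e^{-ck}$.

For a fixed interior $t$, the two oscillations in (G3) are independent of $\zeta_t$. By (10), each exceeds $w_k$ with probability at most $C2^kw_k^{-\alpha}$. A union bound over $t$ shows that (G3) fails with probability at most $Ck^{10\alpha-2}2^{-(\alpha-1)k}$.

The same estimates apply to kicks of the opposite sign. Let $\mathcal E_n$ be the event that every stage $k\ge k_0$ is good for both signs. It depends only on $(\zeta_t)_{t\ge n}$, and

$$\mathbb P(\mathcal E_n)\ge1-C/k_0\longrightarrow1\qquad(n\to\infty). \tag{12}$$

**Phase III: (Climbing the staircase)**

Suppose that $\mathcal E_n\cap\mathcal H_n$ holds and $x_n\ge n^\rho$. The case $x_n\le-n^\rho$ is symmetric. This phase is deterministic.

Let $j\ge k_0$ and $n\le t\le t_{j+1}$. By (11) and $\sigma<2\rho$, we have $|H(z_t)|\le w_{j-1}^2/20$ when $n$ is large, so Lemma 3.2(2) applies on $I_j$. The map $x\mapsto x-\epsilon_t\partial_xf(x,z_t)$ is nondecreasing because $\epsilon_tL\le1$. Therefore

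$$x_t\ge\min I_j\quad\Longrightarrow\quad x_{t+1}\ge\min\{x_t+\epsilon_t/10,\ 2^j\}-\epsilon_t\zeta_t^{(1)}. \tag{13}$$

Now let $n\le m\le m'\le t_{j+1}$. Suppose that $\omega(m,m')\le h$ and $\min\{x_m,2^j\}-h\ge\min I_j$. Then

$$x_t\ge\min\Big\{x_m+\frac1{10}\sum_{i=m}^{t-1}\epsilon_i,\ 2^j\Big\}-h\qquad(m\le t\le m'). \tag{14}$$

To prove (14), use induction on $t$. The bound at the earlier times makes (13) available at each of them. Sum (13) from the last time at which its minimum equals $2^j$, or from $m$ if there is no such time.

We next show that $x_{t_k}\ge\frac78\,2^k$ for every $k\ge k_0$. This holds for $k=k_0$. Assume it for $k$, and let $t$ be a kick in stage $k$.

1. Apply (14) on $[t_k,t_{k+1}]$ with $j=k$ and $h=2^k/8$. This gives $x_s\ge\frac34\,2^k$ throughout the stage.
2. Apply (14) on $[t^-,t]$ with $j=k$ and $h=w_k$. This gives $x_t\ge2^k-w_k$.
3. By (13), the kick gives $x_{t+1}\ge2^k+2w_k$.
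4. Apply (14) on $[t+1,t^+]$ with $j=k+1$ and $h=w_k$. This gives $x_{t^+}\ge2^{k+1}-w_k$.
5. Apply (14) on $[t^+,t_{k+1}]$ with $j=k+1$ and $h=2^k/8$. This gives $x_{t_{k+1}}\ge2^{k+1}-w_k-2^k/8\ge\frac78\,2^{k+1}$.

This completes the induction. Step 1 and (11) now give

$$|x_t|\ge c\,t^\rho\qquad(t\ge n). \tag{15}$$

For large $j$, let $t>n$ be the first time with $x_t\ge\min I_j$. Then $t\le t_j$. The noise in the preceding update is at most $2^j/16$ by (G1), and its drift is $o(2^j)$ by Lemma 3.2(1). Hence $x_t\in I_j$ and $\|\nabla f(\theta_t)\|\ge1/10$. The treads are disjoint, so this happens at infinitely many times.

**Phase IV: (Probability one)**

Almost surely, $|x_n|\ge n^\rho$ for infinitely many $n$. Indeed, on the complementary event, the recursion and Lemma 3.2(1) give $\epsilon_n|\zeta_n^{(1)}|\le Cn^\rho$ for all large $n$, with $C$ deterministic. But $\alpha(\rho+a)<1$, so (H2) gives

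$$\sum_n\mathbb P\big(\epsilon_n|\zeta_n^{(1)}|>Cn^\rho\big)=\infty .$$

By the second Borel–Cantelli lemma, the complementary event is null.

Thus $\tau_N=\min\{n\ge N:|x_n|\ge n^\rho\}$ is almost surely finite. The event $\{\tau_N=n\}$ is independent of $\mathcal E_n$. By (12) and Phase I,

$$\mathbb P(\mathcal E_{\tau_N}\cap\mathcal H_N)\to1 .$$

Phase III applies on this event. Hence, almost surely, $\liminf_t|x_t|/t^\rho>0$ and $\limsup_t\|\nabla f(\theta_t)\|\ge1/10$. Finally, $f\ge T(x)\ge cx^2/\log^{10}|x|$ for large $|x|$. Letting $\rho\uparrow b$ along a sequence proves (9). ∎

**Remark 1 (The range of $a$ is sharp).** Let $a^*(\alpha,\beta)<a\le1$. Choose $\alpha'\in(1,\alpha)$ with $a>a^*(\alpha',\beta)$, and put $p=1/a^*(\alpha',\beta)$. The noise has a finite $\alpha'$-th moment, and the proof of (5) outside $N_r$ does not use Assumption 3.2(c). Apply Lemma A.2(c) to the process stopped at its first visit to $N_r$ after a given time. If that visit never occurs, then $V_t$ is bounded and $\sum_t\epsilon_tW_t<\infty$, which contradicts (1) and Lemma 3.1(2). So SGD almost surely returns to every neighborhood of the critical set infinitely often.

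#### 3.4.2 The Exact Range of Convergence

The noise in Theorem 3.2 is heavy-tailed everywhere. We now show that making it Gaussian on an arbitrarily large ball does not restore almost sure convergence.

**Theorem 3.3.** *Let $d\ge2$, $\beta\ge0$, $\alpha\in(1,2]$ and $p,q\ge\alpha$. Consider all instances of SGD that satisfy Setting 1 and Assumptions 3.1 and 3.2 with these exponents. The following are equivalent:*

1. *$q\ge p$ and $\alpha\ge\alpha^*(p,\beta)$.*
2. *In every instance, $f(\theta_t)$ has a finite limit almost surely.*
3. *In every instance, $\nabla f(\theta_t)\to0$ almost surely.*

**Proof.** Theorem 3.1 shows that statement 1 implies statements 2 and 3. We show that both fail when either inequality fails.

**Phase I: (The case $q<p$)**

This is the familiar single-jump obstruction; compare Nguyen et al. (2026, Theorem 2.2). Choose $a\in(1/p,1/q)$, $\epsilon_t=t^{-a}$ and $f=\frac12\|\theta\|^2$. Let $g_t=\theta_t+\zeta_t$, where the $\zeta_t$ are i.i.d. and symmetric, with $\mathbb P(\|\zeta_t\|>s)=s^{-1/a}$ for $s\ge1$.

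All assumptions hold. For each $B\ge1$, we have $\sum_t\mathbb P(\epsilon_t\|\zeta_t\|>B)=\infty$. So $\epsilon_t\zeta_t$ is almost surely unbounded, and therefore so is $\theta_t$.

**Phase II: (The case $\alpha<\alpha^*$)**

Choose $a\in(1/p,a^*)$ and $\epsilon_t=\epsilon_1t^{-a}$, with any $\epsilon_1>0$. Let $Z$ be a symmetric real variable with $\mathbb P(|Z|>s)=s^{-\alpha}(\log s)^{-2}$ for large $s$, so that $\mathbb E|Z|^\alpha<\infty$. Let $\xi$ be an independent standard Gaussian vector.

Take any ball centered at the minimizer of $f_\beta$. Let $\chi$ be smooth, equal to $0$ on this ball and to $1$ outside a larger closed ball $\mathcal B$. Let $g_t$ be the gradient at $\theta_t$ of an independent copy of the sample loss

$$F(\theta;\xi,Z)=f_\beta(\theta)+\langle\xi,\theta\rangle+Z\,x\,\chi(\theta).$$

The gradient of $x\chi(\theta)$ is bounded, so Assumptions 3.2(a) and (b) hold. The noise is Gaussian near the minimizer, so (c) holds for every $q$.

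Outside $\mathcal B$, this chain has the same updates as the additive chain of Theorem 3.2 with the $\alpha$-heavy noise $\xi+Ze_1$. Let $\pi_n(\theta)$ be the probability that the additive chain, started from $\theta$ at time $n$, never visits $\mathcal B$ and satisfies (9). Theorem 3.2 and the Markov property give $\mathbb E\pi_n(\theta_n)\to1$ along the additive chain.

Both chains have everywhere positive transition densities. Hence, for some $n\ge2$, the set $\{\pi_n>0\}$ has positive Lebesgue measure, and the localized chain lies in it at time $n$ with positive probability. From a common state, the two chains coincide until they visit $\mathcal B$. So (9) holds for the localized chain with positive probability, from every initial point. ∎

Since $\sup_\theta\pi_n(\theta)\to1$, shifting the schedule and choosing the initial point makes the probability of divergence arbitrarily close to one.

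## 4 Overall Conclusions

With $p$-summable step-sizes, SGD needs $p$ noise moments near the critical points and $\alpha^*(p,\beta)$ moments elsewhere, whenever the latter number is at most two. Neither exponent can be lowered in dimension two or higher. For the losses of Jin et al. (2025), the second exponent is $2p/(p+1)$. Their finite-variance condition can thus be weakened for each fixed $p$, but no smaller moment works for all $p$. If $\alpha^*>2$, finite variance does not suffice, even for a coercive loss with one critical point.

We do not determine the optimal conditions in dimension one, the effect of more than two moments at infinity, or the behavior of the single schedule $t^{-a^*}$.

## References

- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10, 2000.
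- B. Davis. On the integrability of the martingale square function. *Israel J. Math.* 8, 1970.
- D. del-Castillo-Negrete, V. Yu. Gonchar and A. V. Chechkin. Fluctuation-driven directed transport in the presence of Lévy flights. *Physica A* 387, 2008.
- I. Fatkhullin, F. Hübler and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, version of September 2026.
- P. Imkeller and I. Pavlyukevich. First exit times of SDEs driven by stable Lévy processes. *Stochastic Process. Appl.* 116, 2006.
- R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu and B. Zhang. Stochastic gradient descent in non-convex problems: asymptotic convergence with relaxed step-size via stopping time methods. arXiv:2504.12601, 2025.
- Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.
- P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.
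- H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri. Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580, 2026.
- H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48, 1942.
- U. Şimşekli, M. Gürbüzbalaban, T. H. Nguyen, G. Richard and L. Sagun. On the heavy-tailed theory of stochastic gradient descent for deep neural networks. arXiv:1912.00018, 2019.

## Appendix A. Supporting Lemmas

The first two lemmas are standard.

**Lemma A.1.** *If $F\ge0$ has an $L$-Lipschitz gradient, then $\|\nabla F\|^2\le2LF$.*

**Lemma A.2.**

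- (a) *(Davis, 1970.) Real martingale differences satisfy $\mathbb E\max_{k\le n}|\sum_{t\le k}M_t|\le C\,\mathbb E[(\sum_{t\le n}M_t^2)^{1/2}]$, with $C$ universal.*
- (b) *(Conditional Borel–Cantelli.) If $X_t\ge0$ is $\mathscr F_t$-measurable, then $\sum_tX_t<\infty$ almost surely on $\{\sum_t\mathbb E_tX_t<\infty\}$.*
- (c) *(Robbins and Siegmund, 1971.) Let $X_t,Y_t\ge0$ be $\mathscr F_{t-1}$-measurable, and let $b_t\ge0$ be deterministic and summable. If $\mathbb E_tX_{t+1}\le(1+b_t)X_t-Y_t$, then almost surely $X_t$ has a finite limit and $\sum_tY_t<\infty$.*

**Lemma A.3.** *Inequality (10) holds for centered i.i.d. vectors satisfying (H1).*

## Appendix B. Proofs of Lemmas

### B.1 The Proof of Lemma 3.1

**Construction.** Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $0$ on $N_{r/2}$ and $1$ outside $N_r$. Its gradient is supported on a compact set containing no critical point. So there is $h\in(0,1]$ with $h\|\nabla\chi\|\le\gamma/2$ everywhere.

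For $s\in[0,h]$, put $u^{(s)}=u+s\chi$. These functions have uniformly Lipschitz gradients, and

$$u\le u^{(s)}\le2u,\qquad\|\nabla u^{(s)}\|\le\tfrac32\gamma,\qquad\langle\nabla u^{(s)},\nabla f\rangle\ge\tfrac12\gamma^2. \tag{16}$$

The set $K=u(\operatorname{Crit}f)$ is compact and has empty interior. The function $v\mapsto\max_{0\le s\le h}\operatorname{dist}(v+s,K)$ is therefore positive. It is also continuous and coercive on $\mathbb R$, so it is at least $2\nu$ for some $\nu\in(0,h]$. With $\bar p=\max\{p,2\}$, define

$$\phi(v)=\min\{1,(\operatorname{dist}(v,K)-\nu)_+\},\qquad\Phi(v)=\int_1^v\phi(w)^{\bar p-1}w^{\alpha/2-1}\,dw,$$

$$V=1+\int_0^h\Phi(u^{(s)})\,ds,\qquad\mu=\int_0^h\phi(u^{(s)})^{\bar p-1}\,ds .$$

**First-order bounds.** Since $\phi=1$ outside a bounded set, $V\asymp u^{\alpha/2}$. By (1) and (16),

$$\|\nabla V\|\le Cu^{(\alpha-1)/2}\le CV^{1-1/\alpha},\qquad W\ge c\,\mu\,u^{\alpha/2-1}\gamma^2. \tag{17}$$

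Outside $N_r$ we have $u^{(s)}=u+s$, so $\phi(u^{(s)})\ge\nu$ for some $s\in[0,h]$. As $\phi$ is $1$-Lipschitz, $\mu\ge c$ there.

For small $r'$, we have $\chi=0$ and $\operatorname{dist}(u,K)<\nu$ on $N_{r'}$. So $\mu=0$ and $\nabla V=0$ on $N_{r'}$, which completes property 2. Since $\gamma\ge c$ on $N_r\setminus N_{r'}$, we also obtain

$$\mu\le CW\quad\text{on }N_r. \tag{18}$$

**Remainder bounds.** The local Lipschitz constant of $\Phi'$ at $v\ge1$ is at most $C\phi(v)^{\bar p-2}v^{\alpha/2-2}$, with the convention $0^0=1$. By (1) and (16), the local Lipschitz constant of $\nabla V$ is at most

$$C\,u^{\alpha/2-1}\int_0^h\phi(u^{(s)})^{\bar p-2}\,ds. \tag{19}$$

By (1), $\sqrt u$ is Lipschitz with constant $\sqrt{L/2}$. Let $v\in\mathbb R^d$. If $\|v\|^2\le u(\theta)/(2L)$, then $u\ge u(\theta)/4$ on the segment from $\theta$ to $\theta+v$, and (19) gives

$$|R(\theta,v)|\le Cu(\theta)^{\alpha/2-1}\|v\|^2\le C\|v\|^\alpha .$$

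Otherwise $u(\theta)+u(\theta+v)\le C\|v\|^2$, and each of the three terms defining $R$ has size at most $C\|v\|^\alpha$. This completes property 1.

Now let $\theta\in N_r$. For $\|v\|\ge1$, property 3 follows from property 1 and $p\ge\alpha$. For $\|v\|<1$, the segment lies in a fixed bounded set, and $\phi(u^{(s)})\le\phi(u^{(s)}(\theta))+C\|v\|$ along it. If $p\le2$, then (19) gives $|R|\le C\|v\|^2\le C\|v\|^p$. If $p>2$, then (19) and Hölder's inequality give

$$|R(\theta,v)|\le C\|v\|^2\big(\mu(\theta)^{\frac{p-2}{p-1}}+\|v\|^{p-2}\big).$$

Together with (18), this proves property 3. ∎

### B.2 The Proof of Lemma 3.2

Adding $\frac12\|y\|^2$ preserves all the claims, so take $d=2$. Write

$$f=\sqrt{A^2+Y^2},\qquad A=T+\ell\ge1,\qquad Y=H-T+2\ell .$$

This function is smooth and even in $x$.

The intervals $[2^k,2^k+w_k]$ are disjoint, and $|T'|\le Cw_k$ on the $k$-th of them. So $T'(x)=o(|x|)$. Also $T''$ is bounded, and Lemma A.1 gives $(T')^2\le CT$.

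The function $H$ is an increasing bijection of $\mathbb R$ with bounded second derivative, and

$$(1-\kappa)(1+z^2)^{-\kappa/2}\le H'(z)\le(1+z^2)^{-\kappa/2}.$$

Since $(1-\kappa)\beta=\kappa$, this implies $H'\ge c(1+|H|)^{-\beta}$.

**Coercivity and smoothness.** We have $f\ge\ell$ and $|H|\le|Y|+2A\le3f$, so $f$ is coercive. At $(A,Y)$, the Euclidean norm has a gradient of norm $1$ and a Hessian of norm $1/f$. The Hessians of $A$ and $Y$ are bounded, and $\|\nabla A\|^2+\|\nabla Y\|^2\le C(1+T)\le Cf$. By the chain rule, $\nabla^2f$ is bounded.

**Gradient bounds.** Direct differentiation gives

$$\partial_zf=\frac{H'Y}{f},\qquad\partial_xf=\frac{A(T'+\ell')+Y(2\ell'-T')}{f}. \tag{20}$$

This proves item 1. Since $T'\ell'\ge0$, we have $|2\ell'-T'|\le2|T'+\ell'|$. There are two cases.

- If $|Y|>A/4$, then $|\partial_zf|\ge H'/5\ge cf^{-\beta}$.
- If $|Y|\le A/4$, then $f\le2A$ and $|\partial_xf|\ge|\ell'|/4$. If also $f\ge3$, then $|x|>1$ and $|\partial_xf|\ge1/6$.

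A critical point must therefore have $Y=0$ and $x=0$. The only such point is $(0,H^{-1}(-2))$, where $f=f^*=1$. This proves Assumptions 3.1(d) and (e).

**Slope on the treads.** On $I_j$ we have $T'=0$ and $T\ge w_{j-1}^2$. For large $j$, the hypothesis of item 2 gives $\ell+|H|\le T/10$, and hence $f\le3T$. By (20),

$$-\partial_xf=\ell'\,\frac{T-5\ell-2H}{f}\ge\frac1{\sqrt2}\cdot\frac{T/2}{3T}>\frac1{10}.\qquad∎$$

### B.3 The Proof of Lemma A.3

Under (H1), for every $s>0$,

$$\mathbb E\min\{\|\zeta\|^2/s^2,\ \|\zeta\|/s\}\le Cs^{-\alpha}.$$

In the first case of (H1), this follows from $\min\{v^2,v\}\le v^\alpha$. In the second, it follows by integrating the tail bound and using $1<\alpha<2$.

Split each $\epsilon_i\zeta_i$ according to whether its norm is at most $h$, and center both parts. Apply Doob's $L_2$ maximal inequality to the sums of the small parts, and Markov's inequality to the sum of the norms of the large parts. Since $\omega(m,n)$ is at most twice the largest norm of a partial sum starting at $m$,

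$$\mathbb P(\omega(m,n)>h)\le C\sum_{i=m}^{n-1}\mathbb E\min\Big\{\frac{\|\epsilon_i\zeta_i\|^2}{h^2},\frac{\|\epsilon_i\zeta_i\|}{h}\Big\}\le Ch^{-\alpha}\sum_{i=m}^{n-1}\epsilon_i^\alpha.\qquad∎$$
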